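# Finite-dimensional optimal controllers for linear-quadratic mean-field forward-backward stochastic differential equations with noisy observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic control problem for a mean-field forward-backward stochastic differential equation whose forward state is observed in white noise. The generator may depend on the backward state, the martingale integrands and their means. The coefficients are deterministic and analytic in time, and either the initial state is deterministic or the cost is linear in the initial backward state. We determine exactly when the optimal control is generated by a smooth finite-dimensional controller. If any such controller exists, then a Kalman–Bucy filter and a bilinear filter suffice. This happens if and only if an explicit Lie algebra of first-order differential operators satisfies a finite rank condition. For a scalar backward state and a nondegenerate problem, the condition reduces to identities between the coefficients. In an asset-liability example, a mean-field term and a risk premium each allow a finite-dimensional optimal controller, but together they exclude one. Whether or not the condition holds, explicit controllers of dimension $O(\ell^n)$, where $n$ is the forward dimension, are optimal up to $C^{\ell+1}/(\ell+1)!$.

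## 1 Introduction

### 1.1 Notation

Fix $T>0$. Let $W=(w,\tilde w)$ be a standard Brownian motion in $\mathbb R^{r+\tilde r}$, and let $\xi$ be an independent Gaussian vector in $\mathbb R^n$ with covariance $\Sigma_0$. They generate the augmented filtration $(\mathscr F_t)$. The augmented filtration of a process $Y$ is $(\mathscr F^Y_t)$. For a pair of coefficients $a,\bar a$ we write $a^+=a+\bar a$. The constant $C$ may change from line to line, $\iota$ is a multi-index, and time arguments are often omitted.

### 1.2 Motivation

Consider the asset-liability model of Wang, Xiao and Xing [1], with two additional terms in the recursive utility. The cash balance $x$, the utility $y$ and the observed log-price $Y$ satisfy

$$
\begin{aligned}
dx&=(ax+\bar a\mathbb Ex+bv)dt+c\,dw, & x_0&=\xi,\\
-dy&=(\beta y+\bar\beta\mathbb Ey+\gamma z+\psi v)dt-z\,dw-\tilde z\,d\tilde w, & y_T&=x_T,\\
dY&=fx\,dt+h\,d\tilde w, & Y_0&=0.
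\end{aligned}
$$

All coefficients are scalar constants and $h\ne0$. The term $\gamma z$ is a risk premium, and $\bar\beta\mathbb Ey$ makes the utility depend on its population average.

**Problem (AL).** Given $B>0$ and $H\ge0$, choose $v$ from the observation so as to minimize
$$\tfrac12\mathbb E\Big[\int_0^TBv^2dt+H(x_T-\mathbb Ex_T)^2-2y_0\Big].$$

For $\gamma=\bar\beta=0$, [1] gives an optimal feedback of the Kalman–Bucy filter. One might expect that a few more filters would handle the general case. We show that, if $cf(b+\psi)\neq0$, finitely many smooth filters suffice exactly when $\gamma\bar\beta=0$.

### 1.3 Problem statement

The general state $(x^v,y^v)\in\mathbb R^n\times\mathbb R^m$ and the observation satisfy

$$
\begin{aligned}
dx^v&=(ax^v+\bar a\mathbb Ex^v+bv)dt+c\,dw,\qquad x^v_0=\xi,\\
-dy^v&=\Big(\alpha x^v+\bar\alpha\mathbb Ex^v+\beta y^v+\bar\beta\mathbb Ey^v+\sum_j(\gamma_jz_j^v+\bar\gamma_j\mathbb Ez_j^v)+\psi v\Big)dt-\sum_jz_j^v\,dW_j,\\
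y^v_T&=\rho x^v_T+\bar\rho\,\mathbb Ex^v_T,\\
dY^v&=(fx^v+\bar f\mathbb Ex^v)dt+h\,d\tilde w,\qquad Y^v_0=0,
\end{aligned}
$$

where $1\le j\le r+\tilde r$. The cost is

$$
\begin{aligned}
J[v]=\tfrac12\mathbb E\Big[&\int_0^T\big(\langle Ax^v,x^v\rangle+\langle\bar A\mathbb Ex^v,\mathbb Ex^v\rangle+\langle Bv,v\rangle\big)dt\\
&+\langle Hx^v_T,x^v_T\rangle+\langle\bar H\mathbb Ex^v_T,\mathbb Ex^v_T\rangle+\langle My^v_0,y^v_0\rangle+2\langle N,y^v_0\rangle\Big].
\end{aligned}
$$

This is the linear-quadratic problem of [1] without its cross terms, its inhomogeneous drifts and its linear costs on $x$ and $v$. We assume the following throughout.

**(A1)** All coefficients are deterministic and real analytic on $[0,T]$. The matrix $h$ is invertible, $B>0$, and $A,A^+,H,H^+,M\ge0$.

**(A2)** $M=0$ or $\Sigma_0=0$.

We ask when the optimal control can be computed from the observation by a finite-dimensional system.

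### 1.4 Historical retrospect and contribution of this paper

Wang, Wu and Xiong [2] treated partially observed linear-quadratic forward-backward systems by combining backward separation with Bensoussan's decomposition [3]. The method was carried over to mean-field systems in [1]. The explicit feedback obtained there requires $M=0$ and $\bar\beta=\gamma_j=\bar\gamma_j=0$. The concluding remarks of [1] assert, without proof, that the filter of the backward equation is infinite-dimensional in general, and ask for approximations of the filter and the control. Later work includes the maximum principles of Meng, Shi and Tang [4] and of Nie and Yan [5].

Finite-dimensional filtering has a longer history. Marcus and Willsky [6] gave a sufficient condition of nilpotency type for bilinear systems driven by a Gauss–Markov signal. Brockett [7] and Hazewinkel and Marcus [8] related finite-dimensional filters to homomorphisms of the estimation algebra, which led to nonexistence theorems such as [9,10].

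In Fliess's realization theory [11,12], a smooth realization forces finite Lie rank, whereas a bilinear realization corresponds to finite Hankel rank. The second property is in general strictly stronger. Our central step, Lemma 3.3, shows that the two coincide for the filters arising here. It also lets us replace an estimation algebra containing higher-order operators by a Lie algebra of first-order operators.

Under (A1) and (A2), the results are as follows.

- Theorem 3.2 is a necessary and sufficient condition for a smooth finite-dimensional optimal controller, in all dimensions. We know of no earlier characterization of this kind for forward-backward control.
- Example 3.1 gives a finite-dimensional filter whose coefficient matrices generate a non-solvable Lie algebra. So nilpotency is not the right criterion.
- Theorem 4.1 makes the condition explicit for nondegenerate problems with $m=1$.
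- Theorem 3.3 gives finite-dimensional controllers with factorially small loss.

Section 2 formulates the problem and Section 3 proves the general results. Sections 4 and 5 treat $m=1$ and Problem (AL). Section 6 concludes, and the Appendix contains two lemmas.

## 2 Problem formulation and preliminary

Let $x^0,Y^0$ correspond to $v=0$. Let $\mathscr U^0_{ad}$ be the Hilbert space of square-integrable $\mathscr F^{Y^0}$-adapted controls. We follow [1,3] in the next definition.

**Definition 2.1.** A control $v\in\mathscr U^0_{ad}$ is admissible, written $v\in\mathscr U_{ad}$, if it is also $\mathscr F^{Y^v}$-adapted.

**Problem (MFLQ).** Minimize $J$ over $\mathscr U_{ad}$.

**Definition 2.2.** A square-integrable control $v$ is *generated by a finite-dimensional controller* if $v_t=\varphi(t,\eta_t)$, where
$$d\eta=V_0(t,\eta)dt+\sum_{i=1}^{\tilde r}V_i(t,\eta)\circ dY^v_i.$$
Here $\eta$ evolves on a finite-dimensional manifold, $\eta_0$ is deterministic, and $\varphi$ and the vector fields $V_i$ are $C^\infty$, including at $t=0$.

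Such a control is admissible. Indeed, $\eta$ solves a locally Lipschitz equation driven by $Y^v$, and $(\eta,x^v-x^0)$ solves one driven by $Y^0$.

A hat denotes conditional expectation given $\mathscr F^{Y^0}_t$. Let
$$\dot\Sigma=a\Sigma+\Sigma a^\top+cc^\top-KK^\top,\qquad K=\Sigma f^\top(h^{-1})^\top,$$
with initial value $\Sigma_0$. The Kalman–Bucy innovation $\bar w$ of $Y^0$ is a Brownian motion that generates $\mathscr F^{Y^0}$ [13]. For $v\in\mathscr U^0_{ad}$ we have $x^v-\hat x^v=x^0-\hat x^0$ and

$$d\hat x^v=(a\hat x^v+\bar a\mathbb Ex^v+bv)dt+K\,d\bar w,\qquad dY^v=(f\hat x^v+\bar f\mathbb Ex^v)dt+h\,d\bar w.\tag{2.1}$$

Let $\dot\Pi=(a-Kh^{-1}f)\Pi$ with $\Pi_0=I$, and set $\varepsilon=\Pi^{-1}(x^0-\hat x^0)$. Let $D_j$ be the columns of $\Pi^{-1}(c,-K)$, and $F_i$ the columns of $(h^{-1}f\Pi)^\top$. Then

$$d\varepsilon=\sum_jD_j\,dW_j,\qquad d\bar w_i=\langle F_i,\varepsilon\rangle dt+d\tilde w_i,\qquad D_{r+i}=-\operatorname{Cov}(\varepsilon)F_i.\tag{2.2}$$

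We use the filtering theorem [13, Theorem 8.1] in the following form. Suppose that $d\theta=\mathsf a\,dt+\sum_j\mathsf b_jdW_j$, and that all moments of $\theta,\mathsf a,\mathsf b_j$ are bounded in time. Then

$$d\hat\theta=\hat{\mathsf a}\,dt+\sum_i\big(\hat{\mathsf b}_{r+i}+\widehat{\theta\langle F_i,\varepsilon\rangle}\big)d\bar w_i.\tag{2.3}$$

## 3 Optimal solution of Problem (MFLQ)

### 3.1 Optimal feedback and optimal filter

For $k_0\in\mathbb R^m$, the adjoint equation is
$$dk=(\beta^\top k+\bar\beta^\top\mathbb Ek)dt+\sum_j(\gamma_j^\top k+\bar\gamma_j^\top\mathbb Ek)dW_j.$$
The process $\mathbf k=(k-\mathbb Ek,\mathbb Ek)$ satisfies

$$d\mathbf k=\boldsymbol\beta\mathbf k\,dt+\sum_j\boldsymbol\gamma_j\mathbf k\,dW_j,\qquad \mathbf k_0=\kappa:=(0,k_0),\tag{3.1}$$

with
$$\boldsymbol\beta=\begin{pmatrix}\beta^\top&0\\0&(\beta^+)^\top\end{pmatrix},\qquad \boldsymbol\gamma_j=\begin{pmatrix}\gamma_j^\top&(\gamma_j^+)^\top\\0&0\end{pmatrix}.$$

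Let $P,Q$ solve
$$
\begin{aligned}
&\dot P+Pa+a^\top P-PbB^{-1}b^\top P+A=0, && P_T=H,\\
&\dot Q+Q\beta^\top+a^\top Q-PbB^{-1}(b^\top Q+\psi^\top)+\alpha^\top=0, && Q_T=\rho^\top.
\end{aligned}
$$
Let $P^+,Q^+$ solve the same equations with $a^+,A^+,H^+,\beta^+,\alpha^+,\rho^+$. Put
$$O=(b^\top Q+\psi^\top,\ b^\top Q^++\psi^\top).$$

**Theorem 3.1.** *Problem (MFLQ) has a unique optimal control $u$, which also minimizes $J$ over $\mathscr U^0_{ad}$. It is given by*

$$u=-B^{-1}\big[b^\top P(\hat x^u-\mathbb Ex^u)+b^\top P^+\mathbb Ex^u+O\hat{\mathbf k}\big],\tag{3.2}$$

*where $k_0$ is the unique solution of the affine equation $k_0=N+My_0^u$ obtained from this feedback.*

**Proof.** The functional $J$ is continuous, quadratic and uniformly convex, so it has a unique minimizer $u$ on $\mathscr U^0_{ad}$. By (A2), $k_0=N+My_0^u$ is deterministic. Define $J_k$ by replacing the terms of $J$ that contain $y_0^v$ with
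$$\mathbb E\langle k_0,y_0^v\rangle=\mathbb E\langle k_T,\rho x_T^v+\bar\rho\,\mathbb Ex_T^v\rangle+\mathbb E\int_0^T\langle k,\alpha x^v+\bar\alpha\mathbb Ex^v+\psi v\rangle dt.$$
The convex functionals $J$ and $J_k$ have the same derivative at $u$. Hence $u$ minimizes $J_k$.

Write $x^c=x^v-\mathbb Ex^v$ and apply Itô's formula to
$$\tfrac12\langle Px^c,x^c\rangle+\langle x^c,Q(k-\mathbb Ek)\rangle+\tfrac12\langle P^+\mathbb Ex^v,\mathbb Ex^v\rangle+\langle\mathbb Ex^v,Q^+\mathbb Ek\rangle.$$
Up to a constant independent of $v$, this gives
$$J_k[v]=\tfrac12\mathbb E\int_0^T\big|B^{-1/2}(Bv+b^\top Px^c+b^\top P^+\mathbb Ex^v+O\mathbf k)\big|^2dt.$$
The filtering errors of $x^v$ and $\mathbf k$ do not depend on $v$. Replacing these processes by their filters therefore changes only the constant. The feedback (3.2) has a unique closed-loop solution and makes the resulting integrand vanish, so it equals $u$.

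Conversely, any solution $k_0$ of the affine equation produces a critical point of $J$. Thus $k_0$ is unique. Finally, $u\in\mathscr U_{ad}$ by Lemma A.2. ∎

It remains to understand $\zeta:=O\hat{\mathbf k}$. Let $\mathbb L$ be the span of all $F_{i,t}$, identified isometrically with $\mathbb R^\nu$, where $\nu\le n$. For $\lambda\in\mathbb L$ define the formal power series
$$\Psi_t(\lambda)=\widehat{\mathbf k_t\mathcal E_t(\lambda)},\qquad \mathcal E_t(\lambda)=\exp\big(\langle\lambda,\varepsilon_t\rangle-\tfrac12\langle\lambda,\operatorname{Cov}(\varepsilon_t)\lambda\rangle\big).$$
Then $\Psi_t(0)=\hat{\mathbf k}_t$. Introduce the operators
$$L_0(t)=\boldsymbol\beta+\sum_j\langle D_j,\lambda\rangle\boldsymbol\gamma_j,\qquad L_i(t)=\boldsymbol\gamma_{r+i}+\langle F_i,\partial_\lambda\rangle\quad(1\le i\le\tilde r).$$
Let the matrix $R_t(\lambda)$ solve $\dot R=L_0R$ with $R_0=I$. Set
$$R(t,t')=R_tR_{t'}^{-1},\qquad Z_i(t)=R_t^{-1}L_i(t)R_t.$$

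**Proposition 3.1.** *Coefficient by coefficient,*

$$d\Psi=L_0\Psi\,dt+\sum_iL_i\Psi\,d\bar w_i,\qquad\Psi_0=\kappa.\tag{3.3}$$

*This equation has a unique $\mathscr F^{Y^0}$-adapted solution with square-integrable coefficients. Its Wiener kernels on $0<t_1<\dots<t_p<t$ are*

$$R_tZ_{i_p}(t_p)\cdots Z_{i_1}(t_1)\kappa=R(t,t_p)L_{i_p}(t_p)\cdots L_{i_1}(t_1)R(t_1,0)\kappa.\tag{3.4}$$

**Proof.** By Itô's formula,
$$d(\mathbf k\mathcal E)=L_0\mathbf k\mathcal E\,dt+\sum_j(\boldsymbol\gamma_j+\langle D_j,\lambda\rangle)\mathbf k\mathcal E\,dW_j.$$
By (2.2), $\langle F_i,\varepsilon\rangle\mathcal E=(\langle F_i,\partial_\lambda\rangle-\langle D_{r+i},\lambda\rangle)\mathcal E$. Now (2.3) gives (3.3).

Iterate the variation of constants formula for any solution. After the terms of order at most $p$, the remainder is a $(p+1)$-fold Itô integral, which is orthogonal to the chaoses of order at most $p$. This identifies all kernels and proves uniqueness. ∎

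For $\varrho\ge1$, let $\mathcal X_\varrho$ be the Banach space of $\mathbb C^{2m}$-valued entire functions with finite norm
$$\|\phi\|_\varrho=\sup_\iota\varrho^{-|\iota|}|\partial^\iota\phi(0)|.$$
Put $\mathcal X=\bigcup_\varrho\mathcal X_\varrho$. The series $R(t,t')$ is majorized by $\exp(C|t-t'|(1+\sum_l\lambda_l))$. Leibniz's rule therefore gives

$$\|L_i(t)\phi\|_\varrho\le C\varrho\|\phi\|_\varrho\quad(i\ge1),\qquad \|R(t,t')\phi\|_{\varrho+C|t-t'|}\le e^{C|t-t'|}\|\phi\|_\varrho.\tag{3.5}$$

These bounds also hold for complex times near $0$. They show that the kernel (3.4) has norm at most $C^{p+1}$ in one fixed space $\mathcal X_\varrho$.

### 3.2 The criterion for finite dimension

Set $Z_{ij}=\partial_t^jZ_i(0)$. These are first-order operators with polynomial coefficients. They are computed by applying $X\mapsto\dot X+[X,L_0]$ to $L_i$ a total of $j$ times and putting $t=0$.

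Let $\mathfrak g$ be the complex Lie algebra generated by $1$ and the $Z_{ij}$, and let $\mathcal A$ be the associative algebra they generate. The vector polynomials that the output cannot detect form the space
$$\mathcal N=\{\phi\in\mathbb C[\lambda]^{2m}: O_t(R_tX\phi)(0)=0\text{ for all }t\text{ and all }X\in\mathcal A\}.$$

**Theorem 3.2.** *Under (A1) and (A2), the following are equivalent.*

1. *The optimal control is generated by a finite-dimensional controller.*
2. *$\zeta$ is the output of a system as in Definition 2.2, driven by $\bar w$.*
3. *There are analytic matrices $\mathsf Z_i(t),\mathsf O_t$ of finite size and a deterministic $\eta_0$ such that, on all of $[0,T]$,*
$$d\eta=\sum_i\mathsf Z_i(t)\eta\,d\bar w_i,\qquad\zeta_t=\mathsf O_t\eta_t.$$
4. *The space of polynomials $\mathfrak g\kappa$ is finite-dimensional modulo $\mathcal N$.*

*The equivalence of 2, 3 and 4 holds for any bilinear equation (3.1) with analytic coefficients, any deterministic $\kappa$, and any analytic $O$.*

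We need three lemmas. They treat the Itô form ($\sigma=0$) and the Stratonovich form ($\sigma=1$) together. Put
$$\Lambda^\sigma=L_0-\frac\sigma2\sum_iL_i^2,\qquad\delta_\sigma X=\dot X+[X,\Lambda^\sigma].$$
Let $\mathcal L_\sigma$ be the span, over the analytic functions of $t$, of $1$, the operators $\delta_\sigma^jL_i$ with $i\ge1$, and their iterated brackets. Let $\mathfrak g_\sigma$ be the set of values of $\mathcal L_\sigma$ at $t=0$. Thus $\mathfrak g_0=\mathfrak g$. For $s\in\mathbb C^\nu$ write $e_s(\lambda)=\exp(\sum_ls_l\lambda_l)$.

**Lemma 3.1.**

*(a) $\mathcal L_0$ and $\mathcal L_1$ generate the same associative algebra. In particular, $\mathfrak g_1$ generates $\mathcal A$.*

*(b) $e_{-s}\,\mathfrak g_\sigma\,e_s\subset\mathfrak g_\sigma$.*

*(c) $\mathcal N$ is the kernel, among polynomials, of a polynomial matrix $\omega(\lambda)$. The space $\bar{\mathcal N}=\{\phi\in\mathcal X:\omega\phi=0\}$ is $\mathcal A$-invariant, and $O_t(R_t\phi)(0)=0$ on it.*

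**Proof.** (a) The algebra generated by $\mathcal L_\sigma$ is the smallest algebra that contains the analytic scalars and the $L_i$, $i\geq1$, and is stable under the derivation $\delta_\sigma$. The difference $\delta_1-\delta_0$ is a commutator with an element of this algebra. So the two algebras agree.

(b) We have
$$[L_i,\lambda_l]=F_{il},\qquad[\Lambda^\sigma,\lambda_l]=-\sigma\sum_iF_{il}L_i,\qquad[\delta_\sigma X,\lambda_l]=\delta_\sigma[X,\lambda_l]+[X,[\Lambda^\sigma,\lambda_l]].$$
By induction, $[\mathcal L_\sigma,\lambda_l]\subset\mathcal L_\sigma$. The conjugate of a differential operator by $e_s$ is a finite combination of such iterated commutators.

(c) The space $\mathcal N$ is $\mathcal A$-invariant. It is a $\mathbb C[\lambda]$-module, because $(X\lambda_l\phi)(0)=([X,\lambda_l]\phi)(0)$. The derivatives of the $F_i$ at $0$ span $\mathbb L$, so for each $l$ the algebra $\mathcal A$ contains an operator $X_l=\partial_l+(\text{polynomial matrix})$.

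Let $\mathcal N'$ consist of the polynomials $\phi$ with $q\phi\in\mathcal N$ for some scalar polynomial $q\ne0$. The identity
$$(\partial_lq)\phi=X_l(q\phi)-qX_l\phi$$
shows first that $X_l$ preserves $\mathcal N'$, and then that the annihilator of $\mathcal N'/\mathcal N$ is stable under every $\partial_l$. This ideal is nonzero because $\mathcal N'$ is finitely generated. It therefore contains $1$, and $\mathcal N'=\mathcal N$. We can now take for $\omega$ any polynomial matrix whose kernel over $\mathbb C(\lambda)$ is the span of $\mathcal N$.

Since $\mathbb C[[\lambda]]$ is flat over $\mathbb C[\lambda]$, the kernel of $\omega$ among formal series is $\mathbb C[[\lambda]]\mathcal N$. Thus each element of $\bar{\mathcal N}$ agrees with an element of $\mathcal N$ to any prescribed order at $0$. Both remaining claims follow. ∎

The next lemma is the homomorphism principle of [7,8,12] in the present setting.

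**Lemma 3.2.** *If statement 2 holds on a manifold of dimension $d$, then $\dim\omega\mathfrak g_1\kappa\le d+1$.*

**Proof.** For a time-dependent row of differential operators $\Xi$, put $\nabla_\sigma\Xi=\dot\Xi+\Xi\Lambda^\sigma$. Write $\Xi\sim\varphi$ if $\varphi$ is smooth and $(\Xi\Psi_t)(0)=\varphi(t,\eta_t)$ for all $t$. Compare the semimartingale decompositions of the two sides. All integrands are continuous, so
$$\Xi L_i\sim V_i\varphi,\qquad\Xi L_i^2\sim V_i^2\varphi,\qquad\nabla_1\Xi\sim(\partial_t+V_0)\varphi.$$

For every $X\in\mathcal L_1$ there is an operator $V_X$, the sum of a time-dependent vector field and a function of $t$, such that $\Xi\sim\varphi$ implies $\Xi X\sim V_X\varphi$. This is clear for $1$ and $L_i$. For the inductive step, use $\Xi\,\delta_1X=\nabla_1(\Xi X)-(\nabla_1\Xi)X$ and take
$$V_{[X,X']}=[V_{X'},V_X],\qquad V_{\delta_1X}=[\partial_t+V_0,V_X].$$

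Each row of $O$ is related by $\sim$ to a smooth function. By Lemma 3.1(a), so is each row of $(\nabla_0^jO)X'$, for $X'$ in the algebra generated by $\mathcal L_0$.

Among any $d+2$ elements of $\mathcal L_1$, some nontrivial constant combination $X$ has $V_X$ vanishing at $(0,\eta_0)$. For this $X$,
$$\big((\nabla_0^jO)X'X\kappa\big)(0)=0\quad\text{at }t=0,$$
for all $j$ and $X'$. Since $\partial_t^j(OR)=(\nabla_0^jO)R$, analyticity gives $X|_{t=0}\,\kappa\in\mathcal N$. ∎

**Lemma 3.3.** *If $\dim\omega\mathfrak g_\sigma\kappa<\infty$ for one $\sigma\in\{0,1\}$, then $\dim\omega\mathcal A\kappa<\infty$.*

**Proof.** The idea is to span $\omega\mathfrak g_\sigma\kappa$ using conjugates of the bounded operators $L_i$, and to show that the powers of such a conjugate cannot raise degrees indefinitely.

*Step 1: Conjugates of the $L_i$.* Consider families of operators on $\mathcal X$ indexed by a product of discs or planes centered at $0$. Call a family *regular* if, for each $\varrho$, it is holomorphic with values in the bounded operators $\mathcal X_\varrho\to\mathcal X_{\varrho'}$ for some $\varrho'$. Sums and products of regular families are regular.

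Let $\mathfrak h$ be the set of values of regular families whose Taylor coefficients at $0$ all lie in $\mathfrak g_\sigma$. It is a Lie algebra, it contains $\mathfrak g_\sigma$, and it preserves $\bar{\mathcal N}$.

Put $\Gamma=-\frac\sigma2\sum_iL_i^2$. For $t,t'$ in a small complex disc define
$$U(t,t')=\sum_{p\ge0}\int R(t,t_p)\Gamma(t_p)\cdots\Gamma(t_1)R(t_1,t')\,dt_1\cdots dt_p,$$
where the $t_j$ are ordered along the segment from $t'$ to $t$. By (3.5), every term increases $\varrho$ by at most $C|t-t'|$, and the $p$-th term has norm at most $C_\varrho^{p+1}/p!$. Hence $U$ is regular.

We have $\partial_tU=\Lambda^\sigma(t)U$ and $\partial_{t'}U=-U\Lambda^\sigma(t')$. So $U_t=U(t,0)$ has inverse $U(0,t)$. The $j$-th derivative at $0$ of $Z_i^\sigma(t)=U_t^{-1}L_i(t)U_t$ is $\delta_\sigma^jL_i|_{t=0}$.

Let $\mathcal C$ be the set of operators $gZ_i^\sigma(t)g^{-1}$, where $g$ is a finite product of operators $U_{t_l}^{-1}e^{\theta_lL_{i_l}(t_l)}U_{t_l}$ with $\theta_l\in\mathbb C$. Expansion in all parameters shows that $\mathcal C\subset\mathfrak h$. The coefficient of $\theta_1\cdots\theta_q$ is
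$$[Z^\sigma_{i_1}(t_1),[\dots,[Z^\sigma_{i_q}(t_q),Z^\sigma_i(t)]\dots]].$$
Therefore the Taylor coefficients of these families, together with $1$, span $\mathfrak g_\sigma$.

Every $Z\in\mathcal C$ is conjugate to some $L_i(t)$. By (3.5), for each $\varrho$ there are $\varrho'$ and $C$, independent of $p$, such that

$$\|Z^p\phi\|_{\varrho'}\le C^{p+1}\|\phi\|_\varrho.\tag{3.6}$$

*Step 2: Ordered products.* Finite-dimensional spaces are closed. By Step 1, $\omega\mathfrak h\kappa=\omega\mathfrak g_\sigma\kappa$, and this space is spanned by $\omega\kappa,\omega X_1\kappa,\dots,\omega X_d\kappa$ for some $X_1,\dots,X_d\in\mathcal C$.

If $X$ is a product of $q$ elements of $\mathfrak h$, then

$$\omega X\kappa\in\operatorname{span}\{\omega X_1^{p_1}\cdots X_d^{p_d}\kappa:\ p_1+\dots+p_d\le q\}.\tag{3.7}$$

This follows by the usual Poincaré–Birkhoff–Witt induction on $q$. Each factor is a combination of $1$, the $X_j$, and an element of $\mathfrak h$ that sends $\kappa$ into $\bar{\mathcal N}$. Exchanging adjacent factors changes the product by a shorter one.

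Let $\mathcal T_q$ be the span of $\omega X\kappa$ over all products $X$ of $q$ elements of $\mathfrak g_\sigma$. It consists of polynomials, and it is finite-dimensional by (3.7). Lemma 3.1(b) gives

$$e_{-s}\,\omega X(e_s\kappa)\in\mathcal T_q\quad\text{for all }s.\tag{3.8}$$

By Taylor expansion, (3.8) also holds for products of $q$ elements of $\mathfrak h$.

*Step 3: Bounded degree of powers.* Fix $Z\in\mathcal C$ and a product $X$ of elements of $\mathcal C$. For $s$ in the open unit polydisc $\Delta$, put
$$\chi_p(\lambda,s)=e_{-s}\,\omega Z^pX(e_s\kappa).$$
By (3.8), $\chi_p$ is a polynomial in $\lambda$ with coefficients holomorphic in $s$. By (3.6), $\|\chi_p(\cdot,s)\|_\varrho\le C^{p+1}$ for one fixed $\varrho$.

Let $\omega$ have $\mu$ rows. We seek scalar differential operators $a_0,\dots,a_\mu$ in $s$, of order at most $o$, such that $\sum_ja_j(e_s\chi_j)=0$. This is a linear system over the fraction field of the holomorphic functions on $\Delta$. It has $(\mu+1)\binom{o+\nu}{\nu}$ unknowns and at most $\mu\binom{o+o'+\nu}{\nu}$ equations, where $o'$ bounds the degrees of $\chi_0,\dots,\chi_\mu$. For large $o$ it has a nonzero solution. Clearing denominators makes the coefficients holomorphic.

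Thus $\sum_ja_j\big(Z^jX(e_s\kappa)\big)\in\bar{\mathcal N}$. The operator $Z$ preserves $\bar{\mathcal N}$ and commutes with operations in $s$. Hence
$$\sum_ja_j(e_s\chi_{p+j})=0\quad\text{for every }p\geq0.$$
By Lemma A.1, the degrees of the $\chi_p$ are bounded. Taking $s=0$, the vectors $Z^pX\kappa$ span a finite-dimensional space modulo $\bar{\mathcal N}$.

*Step 4: Conclusion.* By Step 3, finitely many values of $p_d$ suffice in (3.7), independently of $q$. For each of them, finitely many values of $p_{d-1}$ suffice, and so on. Since $\mathfrak g_\sigma$ generates $\mathcal A$, the space $\omega\mathcal A\kappa$ is finite-dimensional. ∎

**Proof of Theorem 3.2.** Suppose 1 holds. By (2.1), $(\eta,\hat x^u)$ solves a smooth equation driven by $\bar w$. By (3.2), $\zeta$ is a smooth function of $(t,\eta,\hat x^u)$. This is 2.

By Lemmas 3.2 and 3.3, either of 2 and 4 implies $\dim\omega\mathcal A\kappa<\infty$. This clearly implies 4, and we show that it implies 3.

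Let $\phi\in\mathcal A\kappa+\bar{\mathcal N}$. The coefficients of $\omega Z_i(t)\phi$ are analytic on $[0,T]$, and all its time derivatives at $0$ lie in $\omega\mathcal A\kappa$. So it lies in that space for all $t$. Likewise, it vanishes identically if $\phi\in\bar{\mathcal N}$.

Therefore $Z_i(t)$ induces an analytic matrix $\mathsf Z_i(t)$ on the finite-dimensional space $(\mathcal A\kappa+\bar{\mathcal N})/\bar{\mathcal N}$. The map $\phi\mapsto O_t(R_t\phi)(0)$ induces $\mathsf O_t$. Let $\eta_0$ be the class of $\kappa$. By (3.4), $\mathsf O_t\eta_t$ and $\zeta_t$ have the same Wiener kernels. Separating real and imaginary parts gives 3.

Finally, suppose 3 holds. Insert (3.2) and $d\bar w=h^{-1}[dY^u-(f\hat x^u+\bar f\mathbb Ex^u)dt]$ into the equations for $(\eta,\hat x^u)$. This gives a controller as in 1. ∎

**Remark 3.1.** If $b^\top Q+\psi^\top$ is injective at some time, then statement 4 simply reads $\dim\mathfrak g\kappa<\infty$. To see this, let $\phi\in\mathcal N$ have second block zero. Every $X\phi$, $X\in\mathcal A$, has the same form, so injectivity gives $(X\phi)(0)=0$. Using the operators $X_l$ of Lemma 3.1(c), all derivatives of $\phi$ vanish at $0$. On the other hand, every element of $\mathcal A\kappa$ has a constant second block. Hence $\dim(\mathcal N\cap\mathcal A\kappa)\le m$.

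**Example 3.1.** Take $n=r=\tilde r=1$, $a=0$ and $c=f=h=\Sigma_0=1$. Then $F_1=e^{-t}$ and $D_1=e^t$. Let $m=3$ and $dk=\beta^\top k\,dt+\gamma_1^\top k\,dw$, where, in terms of matrix units,
$$\beta^\top=E_{21}+E_{32},\qquad\gamma_1^\top=E_{12}+E_{13}-E_{23}.$$
Neither of the two nontrivial invariant subspaces of $\beta^\top$ is invariant under $\gamma_1^\top$. By Lie's theorem, the Lie algebra generated by these matrices is not solvable.

For $S=E_{13}$ we have $S^2=S\beta^\top S=0$ and $\gamma_1^\top=S+[S,\beta^\top]$. Substitution shows that (3.3), written for $k$, is solved by $\Psi=(I+\lambda e^tS)(\hat k-\lambda\eta)$, where
$$d\hat k=\beta^\top\hat k\,dt+(S\hat k-e^{-t}\eta)d\bar w,\qquad d\eta=\beta^\top\eta\,dt+S\eta\,d\bar w,$$
with $\hat k_0=k_0$ and $\eta_0=Sk_0$. This is an exact six-dimensional filter.

### 3.3 Finite-dimensional approximation

Let $\mathrm T_\ell$ delete all monomials of degree greater than $\ell$, and solve
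$$d\Psi^\ell=\mathrm T_\ell(L_0\Psi^\ell)dt+\sum_iL_i\Psi^\ell d\bar w_i,\qquad\Psi^\ell_0=\kappa.$$
Let $u^\ell$ be the feedback (3.2), with the same $k_0$ and with $\Psi^\ell(0)$ in place of $\hat{\mathbf k}$.

**Theorem 3.3.** *The control $u^\ell$ is generated by a controller of dimension $n+2m\binom{\ell+\nu}{\nu}$, and*
$$0\le J[u^\ell]-J[u]\le\frac{C^{\ell+1}}{(\ell+1)!},$$
*where $C$ does not depend on $\ell$.*

**Proof.** The controller state is $(\hat x^{u^\ell},\Psi^\ell)$, with $d\bar w$ eliminated by (2.1). For the error we compare Wiener expansions, in the spirit of [14].

The kernels of $\Psi^\ell$ are obtained from the right side of (3.4) by applying $\mathrm T_\ell$ after each factor $R$. Since $\mathrm T_\ell$ does not increase any norm $\|\cdot\|_\varrho$, they are also bounded by $C^{p+1}$. A kernel of order $p$ contains at most $p$ differentiations, so the kernels of $\Psi^\ell$ and $\Psi$ agree at $\lambda=0$ when $p\le\ell$. Hence
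$$\mathbb E|\Psi_t^\ell(0)-\hat{\mathbf k}_t|^2\le\sum_{p>\ell}\frac{C^p}{p!}.$$
The same bound, with a larger constant, holds for $\mathbb E\int_0^T|u^\ell-u|^2dt$. Since $u$ minimizes the continuous quadratic functional $J$ on $\mathscr U^0_{ad}$, the loss is at most a constant times this integral. ∎

## 4 A scalar case of Problem (MFLQ)

Let $m=1$, with the other dimensions arbitrary. Let $g$ and $g^+$ be the orthogonal projections onto $\mathbb L$ of $\sum_j\gamma_jD_j$ and $\sum_j\gamma_j^+D_j$. Put
$$G_t=\int_0^tg_s\,ds,\qquad\varpi_t=\exp\int_0^t\bar\beta_s\,ds.$$

**Theorem 4.1.** *Assume (A1), (A2), $m=1$, $k_0\ne0$ and $b^\top Q+\psi^\top\not\equiv0$. The optimal control is generated by a finite-dimensional controller if and only if either $g\equiv0$, or there is a constant $\theta$ with*

$$\varpi g^+\equiv\theta g,\qquad\varpi\gamma^+_{r+i}\equiv\theta\gamma_{r+i}\quad(1\le i\le\tilde r).\tag{4.1}$$

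**Proof.** Direct integration gives
$$R_t=e^{\int_0^t\beta_sds}\begin{pmatrix}e^{\langle G_t,\lambda\rangle}&e^{\langle G_t,\lambda\rangle}I_t\\0&\varpi_t\end{pmatrix},\qquad I_t(\lambda)=\int_0^t\varpi_se^{-\langle G_s,\lambda\rangle}\langle g_s^+,\lambda\rangle ds.$$
Thus $Z_i(t)\kappa=k_0(\Phi_i,0)$, where
$$\Phi_i(t,\lambda)=\varpi_t\gamma^+_{r+i,t}e^{-\langle G_t,\lambda\rangle}+\big(\gamma_{r+i,t}+\langle F_{i,t},G_t+\partial_\lambda\rangle\big)I_t(\lambda).$$
On vectors $(\phi,0)$, the operator $Z_i(t)$ acts as $\gamma_{r+i,t}+\langle F_{i,t},G_t+\partial_\lambda\rangle$, which does not raise degrees. By Theorem 3.2 and Remark 3.1, a finite-dimensional optimal controller exists exactly when the $\Phi_i(t,\cdot)$ are polynomials of bounded degree.

If $g\equiv0$, they have degree at most one. If (4.1) holds, then $I_t=\theta(1-e^{-\langle G_t,\lambda\rangle})$ and they are constant in $\lambda$.

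Conversely, suppose they are polynomials and $g\not\equiv0$. Choose a real $\lambda$ with $\langle g,\lambda\rangle\not\equiv0$. By analyticity, $\tau_s=\langle G_s,\lambda\rangle$ has nonzero derivative on some interval $(0,t_0]$. There put
$$\theta_s=\varpi_s\frac{\langle g_s^+,\lambda\rangle}{\langle g_s,\lambda\rangle},\qquad q_i(t,s)=\gamma_{r+i,t}+\langle F_{i,t},G_t-G_s\rangle.$$
For $t\le t_0$, the function $z\mapsto\Phi_i(t,z\lambda)$ is the Laplace transform of the compactly supported distribution
$$\varphi\mapsto\varpi_t\gamma^+_{r+i,t}\varphi(\tau_t)+\int_0^t\Big[\varpi_s\langle F_{i,t},g_s^+\rangle\varphi(\tau_s)-\theta_sq_i(t,s)\frac{d}{ds}\varphi(\tau_s)\Big]ds.$$
Its transform is a polynomial, so it is supported at $0$. Take $\varphi$ vanishing near $0$ and integrate by parts. Both the atom at $\tau_t$ and the density must vanish:

$$\varpi_t\gamma^+_{r+i,t}=\theta_t\gamma_{r+i,t},\qquad\partial_s\big(\theta_sq_i(t,s)\big)=-\varpi_s\langle F_{i,t},g_s^+\rangle.\tag{4.2}$$

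Consequently,
$$\theta_sq_i(t,s)=\varpi_t\gamma^+_{r+i,t}+\int_s^t\varpi_{s'}\langle F_{i,t},g_{s'}^+\rangle ds'.$$
The right side does not depend on $\lambda$. Some $q_i$ is not identically zero, because $\partial_sq_i=-\langle F_{i,t},g_s\rangle$ and the $F_{i,t}$ span $\mathbb L$. Hence the meromorphic function $\theta_s$ does not depend on $\lambda$, and $\varpi g^+=\theta g$.

The second identity in (4.2) now reads $\dot\theta_sq_i(t,s)=0$, so $\theta$ is constant. The first identity and analyticity complete (4.1). ∎

## 5 Solution to Problem (AL)

**Proposition 5.1.** *Suppose $cf(b+\psi)\ne0$. The optimal control of Problem (AL) is generated by a finite-dimensional controller if and only if $\gamma\bar\beta=0$.*

**Proof.** Here $M=0$, $k_0=-1$ and $bQ_T+\psi=b+\psi\ne0$. Also $\gamma_2=\gamma_2^+=0$ and $g=g^+=\gamma c\,\Pi^{-1}$. Thus $g\equiv0$ exactly when $\gamma=0$. If $\gamma\ne0$, condition (4.1) says that $e^{\bar\beta t}$ is constant. Apply Theorem 4.1. ∎

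When $\gamma=0$, the adjoint is deterministic and (3.2) needs only the Kalman–Bucy filter. When $\bar\beta=0$, it needs one more scalar filter,
$$d\hat k=\beta\hat k\,dt+\frac{\gamma cf}{h}\Big(\Pi_t\int_0^t\Pi_s^{-1}ds\Big)\hat k\,d\bar w.$$
When $\gamma\bar\beta\neq0$, every smooth finite-dimensional controller is strictly suboptimal, however short the horizon and however small $\gamma$ and $\bar\beta$. Theorem 3.3 then gives a loss of at most $C^{\ell+1}/(\ell+1)!$ in dimension $2\ell+3$.

## 6 Concluding remarks

Under (A1) and (A2), an exact smooth finite-dimensional solution of Problem (MFLQ) exists only when a Kalman–Bucy filter and a bilinear filter already provide one. Statement 4 of Theorem 3.2 says when this occurs.

Three questions are not settled here. (1) If $M\ne0$ and $\xi$ is random, then $k_0$ depends on $\xi$ and $\Psi_0$ need not be a polynomial, so our argument does not apply. (2) For $m>1$ we give no a priori bound on the degrees in statement 4, so the criterion is not presented as a terminating algorithm. (3) We do not claim that the rate in Theorem 3.3 is optimal.

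## Appendix

**Lemma A.1.** *Let $\chi_p(\lambda,s)$, $p\ge0$, be vector polynomials in $\lambda$ with coefficients holomorphic on $\Delta$. Suppose that $\|\chi_p(\cdot,s)\|_\varrho\le C^{p+1}$, and that*
$$\sum_{j=0}^\mu a_j(e_s\chi_{p+j})=0\qquad(p\ge0)$$
*for scalar differential operators $a_j$ in $s$ with holomorphic coefficients, not all zero. Then $\sup_p\deg_\lambda\chi_p<\infty$.*

**Proof.** We use a Newton polygon argument. Let $d_p=\deg_\lambda\chi_p$ and $o_j=\operatorname{ord}a_j$, with the value $-\infty$ for zero. The polynomial $e_{-s}a_j(e_s\chi_{p+j})$ has degree $o_j+d_{p+j}$. Its leading part is the principal symbol $\bar a_j(s,\lambda)$ times the leading part of $\chi_{p+j}$.

Suppose that $(d_p)$ is unbounded. We may assume $a_\mu\ne0$, and then $\mu\ge1$. The recurrence gives $d_{p+\mu}\le\max_{j<\mu}d_{p+j}+C$. So $\vartheta=\limsup_pd_p/p$ is finite and nonnegative. Put
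$$\ell_p=d_p-\vartheta p,\qquad b_j=o_j+\vartheta j.$$
Let $I$ be the set of indices that maximize $b_j$, with least element $j_0$ and greatest element $j_1$. Choose $\tau>0$ such that $b_j\le\max b-\tau$ for $j\notin I$. Leading terms must cancel, so

$$\max_j(b_j+\ell_{p+j}),\text{ if finite, is attained at least twice.}\tag{A.1}$$

*Step 1: $(\ell_p)$ is bounded above.* For $0<\epsilon<\tau/\mu$, let $p^*$ be the first maximizer of $\ell_p-\epsilon p$. If $p^*\ge j_1$, consider (A.1) at $p=p^*-j_1$. For $j<j_1$ we have $\ell_{p+j}<\ell_{p^*}$. For $j>j_1$ we have $\ell_{p+j}<\ell_{p^*}+\tau$ and $j\notin I$. So $j_1$ is the only maximizer, which is impossible.

Hence $p^*<j_1$, and $\ell_p\le\max_{p'<\mu}\ell_{p'}+\epsilon p$ for all $p$. Let $\epsilon\to0$. Since $(d_p)$ is unbounded, it also follows that $\vartheta>0$.

*Step 2: $\ell^*=\limsup_p\ell_p$ is finite.* Suppose instead that $\ell_p\to-\infty$. Put $S_p=\max_{p'\ge p}\ell_{p'}$, which is finite. For $p\ge\mu$, let $p^*\geq p$ be the last index attaining $S_p$, and apply (A.1) at $p^*-j_0$.

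The terms with $j>j_0$ are strictly smaller than the term $j_0$. So some term with $j<j_0$ is at least as large as the term $j_0$. This gives $S_{p-\mu}\ge S_p+\tau$. Then $\limsup_p\ell_p/p<0$, contrary to the definition of $\vartheta$.

*Step 3: The leading coefficients.* If $I=\{j_0\}$, then (A.1) fails for large $p$ with $\ell_{p+j_0}>\ell^*-\tau/2$. So $I$ has at least two elements, and $\vartheta$ is rational. The finite values of $\ell_p$ then lie in a discrete subgroup of $\mathbb R$. Hence $\ell_p\le\ell^*$ for large $p$, with equality infinitely often.

Let $c_p$ be the leading part of $\chi_p$ when $\ell_p=\ell^*$, and zero otherwise. For large $p$,
$$\sum_{j\in I}\bar a_jc_{p+j}=0.$$
Choose a large $p_1$ with $c_{p_1}\not\equiv0$, and a point $(\lambda,s)$ where $\bar a_{j_0}c_{p_1}\ne0$. At this point,
$$|c_p|\le C\max_{1\le j\le\mu}|c_{p+j}|\qquad(p\ge p_1).$$
Therefore $\limsup_p|c_p|^{1/p}>0$.

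However, whenever $c_p\ne0$, the norm bound gives $|c_p|\le C^{p+1}/(\vartheta p+\ell^*)!$. Since $\vartheta>0$, this forces $|c_p|^{1/p}\to0$, a contradiction. ∎

**Lemma A.2.** *The control $u$ defined by (3.2) is $\mathscr F^{Y^u}$-adapted.*

**Proof.** Put $\pi=h^{-1}(f\hat x^u+\bar f\mathbb Ex^u)$ and $\tilde\pi_t=\pi_t-\mathbb E[\pi_t|\mathscr F_t^{Y^u}]$. Note that $\mathscr F^{Y^u}_t\subset\mathscr F^{Y^0}_t$. By (2.1),
$$w'_t=\bar w_t+\int_0^t\tilde\pi_s\,ds$$
is the innovation of $Y^u$, and so is an $\mathscr F^{Y^u}$-Brownian motion. Let $(\Psi',x',\pi')$ be the same functionals of $w'$ as $(\Psi,\hat x^u,\pi)$ are of $\bar w$.

By (3.4) and (3.5), $\mathbb E|\partial^\iota\Psi_t(0)|^2\le C^{|\iota|+1}$. By (3.3) and Doob's inequality, such a bound also holds with the supremum over $t$ inside the expectation. For large $\varrho$, the process $\sum_\iota\varrho^{-|\iota|}|\partial^\iota\Psi_t'(0)|$ is therefore finite and continuous. Let $\tau$ be the first time it reaches a given level. This is an $\mathscr F^{Y^u}$-stopping time.

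The difference $\Theta=\Psi'-\Psi$ satisfies
$$\Theta_t=\sum_i\int_0^tR(t,s)L_i(s)\big(\Theta_s\,d\bar w_{i,s}+\Psi_s'\tilde\pi_{i,s}\,ds\big).$$
With $C_0$ the constant in (3.5), define the bounded functions
$$\mathsf d_t=\sup_\iota(\varrho+C_0t)^{-2|\iota|}\,\mathbb E\big[|\partial^\iota\Theta_t(0)|^21_{t\le\tau}\big],\qquad\mathsf e_t=\mathbb E\big[|\tilde\pi_t|^21_{t\le\tau}\big].$$
The bounds (3.5) hold equally for series with coefficients in $L^2(\Omega)$. With Itô's isometry they give $\mathsf d_t\le C\int_0^t(\mathsf d_s+\mathsf e_s)ds$.

Next, $x'-\hat x^u$ solves a linear ordinary differential equation forced by $\Theta(0)$ and $\tilde\pi$. Since $\pi_t'$ and $\{t\le\tau\}$ are $\mathscr F_t^{Y^u}$-measurable,
$$\mathsf e_t\le\mathbb E\big[|\pi_t-\pi_t'|^21_{t\le\tau}\big]\le C\int_0^t(\mathsf d_s+\mathsf e_s)ds.$$
Gronwall's inequality gives $\mathsf e=0$. Letting the level tend to infinity, we obtain $\bar w=w'$. Thus $\bar w$, and hence $u$, is $\mathscr F^{Y^u}$-adapted. ∎
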